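\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Cor}{\bf Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Rlin}{R^{\mathrm{lin}}_{N,K}}
\allowdisplaybreaks

\begin{document}
\title{Demand Private Coded Caching:\\ Linear Schemes for Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching with $N$ files, $K\ge 3$ users and caches of size $M$, where no user may learn anything about the demands of the others. For $N\ge 5K^3$, we determine the exact memory-rate tradeoff of linear schemes for every $M\in[0,N]$ outside one interval of length less than $\frac15$. For $K=3$ and $N\ge135$, no interval is excluded. The schemes may code across files and use any amount of secret randomness. The converse applies a given scheme to a Reed--Solomon encoding of several copies of the library. For $M\ge \frac NK+1$, it is met by the scheme of Xu, Cao, Chen and Xu. For $M\le\frac NK$, it is met by a new scheme. The new scheme also shows that, for $N\ge K^2$ and $M\le\frac{2N}{3K}$, privacy costs no rate even in comparison with nonlinear schemes.
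\end{abstract}

\section{Introduction}
In the coded caching problem of Maddah-Ali and Niesen \cite{MAN}, a server with $N$ files broadcasts to $K$ users, each of which has filled a cache of size $M$ before choosing the file it wants. The question is how the smallest broadcast rate $R$ depends on $M$. The answer is known for uncoded placement \cite{WTP,YMA}; when $N\ge K$, it is attained by the scheme of \cite{MAN}, which we call \emph{the MAN scheme}. For arbitrary placement, the answer is known within a factor of about two, and exactly in certain ranges \cite{YMA2}. Converse arguments that exploit linearity were developed for three files and three users in \cite{Tian,FT}.

A user of the MAN scheme learns what the other users have requested. Schemes that prevent this have been built from virtual users \cite{WanCaire,GRK}, MDS codes \cite{WanCaire}, privacy keys \cite{YanTuninetti} and private information retrieval \cite{Gholami}, and the private tradeoff is known within a constant factor \cite{GRK}. Exact results are scarce. Gurjarpadhye \emph{et al.} \cite{GRK} solved the case of two users. Lu, Liu and Kang \cite{LLK} solved the case of two files and three users, and found the two outermost segments at each end of the tradeoff for two files and any $K$. Further segments near $M=0$ were found for $N\le K$ in \cite{NR,LLKL}. The work closest to ours is that of Xu, Cao, Chen and Xu \cite{XCCX}. They gave a layered scheme, which we call \emph{the XCCX scheme}, and proved for $N,K\ge3$ that its last two segments are optimal among all schemes. When $N$ is large, these two segments cover a fraction of about $2/K$ of the possible cache sizes.

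In this paper, we consider the model of \cite{GRK,LLK} with any number $K\ge3$ of users and a large library. We first construct two private memory-rate pairs for $N\ge K^2$. Next, for $N\ge5K^3$, we derive converse bounds for linear schemes. As in \cite{LLK}, the proof combines a nested sequence of demand vectors with the equalities of distributions that privacy forces. The main new step is to let each user act on its own evaluation of a random polynomial whose coefficients are libraries. Finally, we show that these bounds meet the new pairs and every corner point of the XCCX scheme with $M>N/K$. This gives the exact linear tradeoff except on an interval shorter than one fifth of a file, and the whole linear tradeoff for three users.

\emph{Notations:} We write $[a:b]=\{a,\dots,b\}$ and $(z)_+=\max\{z,0\}$. For an index set $\mathcal I$, $Y_{\mathcal I}$ denotes the tuple $(Y_i)_{i\in\mathcal I}$. An empty sum is zero.

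\section{System Model}
A server holds independent files $W_1,\dots,W_N$, each uniform on $\{0,1\}^F$, and reaches $K$ users over an error-free broadcast link. The system has two phases.

\subsubsection{Placement Phase}
The server draws a random variable $P$ from a finite set, independently of the files, and does not disclose it. User $k\in[1:K]$ stores a string $Z_k=\phi_k(W_{[1:N]},P)$ of at most $MF$ bits.

\subsubsection{Delivery Phase}
The demand vector $\boldsymbol D=(D_1,\dots,D_K)$ is uniform on $[1:N]^K$ and independent of $(W_{[1:N]},P)$. When $\boldsymbol D=\bd$, the server broadcasts a string $X_{\bd}=\psi(W_{[1:N]},\bd,P)$ of at most $RF$ bits. Two constraints must hold for every user $k$.

\emph{Correctness:}
\begin{equation}\label{correct}
H(W_{D_k}\mid Z_k,X_{\boldsymbol D},D_k)=0 .
\end{equation}

\emph{Privacy:}
\begin{equation}\label{private}
I(D_{[1:K]\setminus\{k\}};Z_k,X_{\boldsymbol D},D_k)=0 .
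\end{equation}

A scheme is \emph{linear} if, for every fixed value of $P$, all the $Z_k$ and $X_{\bd}$ are affine functions of the file bits over $\FF_2$. The size of $P$ and the dependence on $P$ are unrestricted. Thus one-time pads, secret permutations, secret coding matrices and codes over $\FF_{2^m}$ are all allowed.

A pair $(M,R)$ is \emph{achievable} if it is a limit of pairs attained by schemes satisfying \eqref{correct} and \eqref{private}. It is \emph{linearly achievable} if these schemes can be taken to be linear. The smallest achievable rate at cache size $M$ is denoted by $R^{*p}_{N,K}(M)$, and the smallest linearly achievable rate by $\Rlin(M)$. Both functions are convex by memory sharing.

\section{Main Results and Discussions}
We begin with the achievability result. Define
\begin{equation*}
\mathsf Q_0=(0,K),\qquad
\mathsf Q_1=\Big(\frac{2N}{3K},\frac{2K-1}{3}\Big),\qquad
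\mathsf Q_2=\Big(M_0,\frac{K-1}{2}\Big),\qquad
M_0=\frac NK\Big(1+\frac{K-1}{3N+K-2}\Big).
\end{equation*}

\begin{Theo}\label{thm:ach}
For $K\ge3$ and $N\ge K^2$, the pairs $\mathsf Q_0$, $\mathsf Q_1$ and $\mathsf Q_2$ are linearly achievable.
\end{Theo}
\begin{IEEEproof}
We use an uncoded placement and design the broadcast so that, under every demand, it is independent of each cache and reveals the same amount of each requested file. Secret changes of basis then hide the demands. The details are in Section \ref{sec:ach}.
\end{IEEEproof}

\begin{remark}\label{rem:free}
For $N\ge K(K+1)/2$, every scheme, linear or not and private or not, satisfies
\begin{equation}\label{yma}
R\ge K-\frac{K(K+1)}{2N}M
\end{equation}
by \cite[Eq.~(21)]{YMA2}. Both $\mathsf Q_0$ and $\mathsf Q_1$ meet this bound. Hence, for $K\ge 3$, $N\ge K^2$ and $M\le\frac{2N}{3K}$, the rate $R^{*p}_{N,K}(M)$ equals the optimal rate without privacy.
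\end{remark}

To state the converse, we recall the pairs of the XCCX scheme. For $t\in[1:K]$, let $T$ be a random subset of $[1:K]$ of size at least $t$, where each such subset has probability proportional to $(N-1)^{-|T|}$. Set
\begin{equation}\label{Pt}
\mathsf P_t=(M_t,R_t),\qquad M_t=N\Pr(1\in T),\qquad R_t=(N-1)\Pr(|T|>t).
\end{equation}
Since $M_t=\frac NK\E|T|$, we have $M_1<\dots<M_K=N$. The pair $\mathsf P_K=(N,0)$ is trivially achievable. The others are achieved in \cite[Theorem 1]{XCCX}, where the index is $j=K-t$, by a scheme that is linear in our sense.

\begin{Theo}\label{thm:con}
Let $K\ge3$ and $N\ge5K^3$, and let $(M,R)$ be linearly achievable.
\begin{enumerate}
\item[(a)] For every $a\in[2:K]$, the pair $(M,R)$ lies on or above the line through $\mathsf P_{a-1}$ and $\mathsf P_a$.
\item[(b)] The pair satisfies
\begin{equation}\label{conb}
K(K+1)(3N+K-2)M+2N(3N+4K-5)R\ge 2N(3KN+3K^2-5K+1).
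\end{equation}
\item[(c)] If $K=3$, the pair also satisfies
\begin{equation}\label{conc}
(6N^2-N-1)M+N(N^2+2N-1)R\ge N(3N^2+3N-2).
\end{equation}
\end{enumerate}
\end{Theo}
\begin{IEEEproof}
We measure the overlap of the caches by the dimensions of certain spaces of vector polynomials. Distinct demands bound these dimensions from above in terms of $R$. Privacy, applied when several users share a demand, bounds them from below. A weighted sum eliminates them. The details are in Section \ref{sec:con}.
\end{IEEEproof}

Comparing Theorem \ref{thm:con} with Theorem \ref{thm:ach} and the XCCX scheme gives the exact tradeoff.

\begin{Cor}\label{cor:exact}
Let $K\ge3$ and $N\ge5K^3$. For $M\in[0,M_0]\cup[M_1,N]$, the function $\Rlin(M)$ equals the piecewise linear interpolation of
\[
\mathsf Q_0,\ \mathsf Q_1,\ \mathsf Q_2,\ \mathsf P_1,\ \mathsf P_2,\ \dots,\ \mathsf P_K .
\]
Here $\frac NK<M_0<M_1<\frac NK+1$ and $M_1-M_0<\frac15$. If $K=3$, the equality holds for all $M\in[0,N]$.
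\end{Cor}

The next corollary gives the leading term of the rate that a linear private scheme needs beyond the MAN scheme. The MAN rate at $M=\tau N/K$ is $\rho(\tau)$, where $\rho(t)=\frac{K-t}{t+1}$ at integers $t$ and $\rho$ is linear between consecutive integers.

\begin{Cor}\label{cor:price}
Fix $K\ge3$ and $\tau\in[0,K]$, and let $a=\lceil\tau\rceil$. Then
\[
\lim_{N\to\infty}N\Big(\Rlin\big(\tfrac{\tau N}{K}\big)-\rho(\tau)\Big)=
\begin{cases}
\dfrac{K^2-1}{6}\,(3\tau-2)_+, & \tau\le1,\\[3mm]
\dfrac{2(K+1)(K-a)}{a(a+1)^2(a+2)}\,(\tau-a+1), & \tau>1 .
\end{cases}
\]
\end{Cor}
\begin{IEEEproof}
Corollaries \ref{cor:exact} and \ref{cor:price} are proved in Appendix \ref{app:cor}.
\end{IEEEproof}

\begin{remark}
In Theorem \ref{thm:con}(a), the case $a=K$ is the cut-set bound and the case $a=K-1$ is \cite[Theorem 2]{XCCX}. Those two bounds hold without linearity. Setting $K=2$ in \eqref{conb} gives the two-user bound $3M+(N+1)R\ge2N+1$ of \cite{GRK}.
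\end{remark}

\begin{remark}
We have not optimized the threshold $5K^3$, but some condition on $N$ is needed. For $(N,K)=(2,3)$ we have $\mathsf P_1=(\frac87,\frac47)$, whereas the optimal rate at $M=\frac87$ is $\frac{23}{42}$ and is attained by a linear scheme \cite[Corollary 2]{LLK}.
\end{remark}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}
Split each file into $F_0$ packets over a finite field $\FF$ of characteristic two. In this section a file, a cache or a broadcast is identified with the space of linear combinations of packets that it spans. The following lemma reduces privacy to conditions on dimensions. It adapts the secret changes of basis used in \cite{XCCX} to broadcasts that reveal a part of each requested file.

\begin{Lem}\label{lem:scramble}
Suppose that the spaces $Z_k$ have dimension $m_Z$, the spaces $X_{\bd}$ have dimension $m_X$, and there is an integer $m_0$ such that, for all $k$ and $\bd$,
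\begin{equation}\label{ranks}
W_{d_k}\subseteq Z_k+X_{\bd},\qquad Z_k\cap X_{\bd}=\{0\},\qquad \dim(X_{\bd}\cap W_{d_k})=m_0 .
\end{equation}
Then $(m_Z/F_0,m_X/F_0)$ is linearly achievable.
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:privacy}.
\end{IEEEproof}

For $\mathsf Q_0$, take empty caches and broadcast any $K$ files that include the requested ones. Then \eqref{ranks} holds with $m_0=F_0$. It remains to treat $\mathsf Q_1$ and $\mathsf Q_2$.

\subsection{Motivating Example: $K=3$ and the Pair $\mathsf Q_1$}
\emph{Placement Phase.} File $n$ has nine packets $u_{n,k},v_{n,k},w_{n,k}$, $k\in[1:3]$. User $k$ caches $v_{n,k}$ and $w_{n,k}$ for all $n$, so $M=2N/9$.

\emph{Delivery Phase.} Table \ref{tab} lists the messages for the three patterns of demands. The symbol $[z]_k$ denotes $z$ plus a packet that user $k$ has cached from an unrequested file, with a different packet used each time. Every row has $15$ messages, so $R=5/3$.

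\begin{table}[h]
\centering
\caption{Messages for $K=3$ and $(M,R)=(\frac{2N}{9},\frac53)$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|}
\hline
$\bd$ & Messages\\ \hline
$(1,2,3)$ & $u_{n,k}$ for $n,k\in[1:3]$; \quad $v_{i,k}+w_{k,i}$ for $i\ne k$\\ \hline
$(1,1,1)$ & $u_{1,k}$ for $k\in[1:3]$; \quad $[v_{1,i}]_k$ and $[w_{1,i}]_k$ for $i\ne k$\\ \hline
$(1,1,2)$ & $u_{1,1},\ u_{1,2},\ u_{1,3},\ u_{2,1},\ u_{2,3},\ v_{2,1}+w_{1,3},\ v_{2,2}+w_{1,3},\ v_{1,3}+w_{2,1},$\\
 & $[v_{1,2}]_1,\ [w_{1,2}]_1,\ [v_{1,1}]_2,\ [w_{1,1}]_2,\ [v_{1,3}]_2,\ [u_{2,2}]_3,\ [w_{2,2}]_3$\\ \hline
\end{tabular}
\end{table}

\emph{Decoding.} Each user obtains its seven missing packets by subtracting cached packets from seven of the messages.

\emph{Privacy.} Every row satisfies \eqref{ranks} with $m_0=3$. In the last row, two messages add up to $v_{2,1}+v_{2,2}$, which lies in $W_2$. The packet $u_{2,2}$ is masked to make up for this.

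\subsection{General Proof}
We construct $\mathsf Q_j$ for $j\in\{1,2\}$. Throughout this subsection, $T$ ranges over the $j$-element subsets of $[1:K]$.

\emph{Placement Phase.} For every $T$, file $n$ has a packet $u_{n,T}$ that nobody caches, and $j+1$ packets $v_{n,T}$ and $w_{n,T,i}$, $i\in T$, cached by the users in $T$. If $j=2$, then for every user $k$ the file also has packets $y_{n,k,r}$, $r\in[1:3N-K]$, cached by user $k$ alone. The set of users that cache a packet is called its \emph{cache set}. We have
\[
(F_0,m_Z)=(3K,\,2N)\ \text{ for } j=1,\qquad (F_0,m_Z)=\big(K(3N+K-2),\,N(3N+2K-3)\big)\ \text{ for } j=2,
\]
which give the cache sizes of $\mathsf Q_1$ and $\mathsf Q_2$.

\emph{Delivery Phase.} A \emph{group} is the set of all users that request one particular file, and its \emph{leader} is its smallest member. For $i\notin T$, let
\[
Y_{T,i}=\sum_{k\in T}w_{d_k,\,(T\setminus\{k\})\cup\{i\},\,i}.
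\]
For a group $G$ with leader $i$, let $\mathcal T_G=\{T:T\cap G=\emptyset\}$. Choose $\mathcal B_G\subseteq\mathcal T_G$ such that $(Y_{T,i})_{T\in\mathcal B_G}$ is a basis of the span of $(Y_{T,i})_{T\in\mathcal T_G}$.

Each message is \emph{addressed} to a set of users and is either \emph{plain} or \emph{masked}. To \emph{unicast} a packet to a user means to send it as a masked message addressed to that user alone. For every $T$, the server does the following.
\begin{enumerate}
\item For each $i\notin T$: if $i$ leads a group disjoint from $T$, send the plain message $v_{d_i,T}+Y_{T,i}$, addressed to $T\cup\{i\}$. Otherwise send the masked message $Y_{T,i}$, addressed to $T$.
\item For each group $G$, with requested file $n$: if $T\in\mathcal T_G\setminus\mathcal B_G$, unicast $u_{n,T}$ to every member of $G$. Otherwise send the plain message $u_{n,T}$, addressed to $G$, and unicast $v_{n,T}$ to every member of $G\setminus T$, omitting the leader when $T\in\mathcal B_G$.
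\item If $j=2$ and $T=\{k,k'\}$: for each $r$, send the masked message $y_{d_k,k',r}+y_{d_{k'},k,r}$, addressed to $T$. If $d_k=d_{k'}$, replace the message with $r=1$ by unicasts of its two summands to $k$ and $k'$, respectively.
\end{enumerate}
A masked message addressed to $S$ is sent after adding a \emph{mask}. The mask is a linear combination of the packets with cache set $S$ and, if $S=\{k,k'\}$, also of the packets $y_{d_k,k',r}$ and $y_{d_{k'},k,r}$ for all $r$. We treat all mask coefficients as independent indeterminates and fix their values at the end.

For each $T$, Step 1 produces $K-j$ messages. Step 2 produces $K$ messages, except that it produces $K-1$ when $j=2$ and $T$ lies inside a group. In exactly that case Step 3 produces one extra message. Therefore, under every demand,
\[
m_X=K(2K-1)\ \text{ for } j=1,\qquad m_X=\tbinom K2(3N+K-2)\ \text{ for } j=2,
\]
which give the rates of $\mathsf Q_1$ and $\mathsf Q_2$.

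\emph{Decoding.} Fix a group $G$ with file $n$ and leader $i$. For $T\in\mathcal T_G\setminus\mathcal B_G$, eliminate $Y_{T,i}$ from the message $v_{n,T}+Y_{T,i}$ by means of the messages $v_{n,T'}+Y_{T',i}$, $T'\in\mathcal B_G$. What remains is $v_{n,T}$ plus a combination of the $v_{n,T'}$, $T'\in\mathcal B_G$. For the analysis of $G$, we replace the original message by this reduced one and regard it as addressed to $G$. The span of the messages does not change.

Let $k\in G$. Every message addressed to $k$ lies in $Z_k+W_n$. These messages correspond one-to-one to the packets of $W_n$ that user $k$ lacks:
\begin{itemize}
\item $u_{n,T}$ comes from Step 2;
\item $v_{n,T}$, $k\notin T$, comes from a reduced message, from Step 1 or from Step 2;
\item $w_{n,T,i'}$, $k\notin T$, comes from the message of Step 1 for the set $(T\setminus\{i'\})\cup\{k\}$ and the user $i'$;
\item $y_{n,k',r}$, $k'\ne k$, comes from Step 3.
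\end{itemize}
Modulo $Z_k$ they form a square linear system, which is invertible when all masks are zero. Its determinant is thus a nonzero polynomial in the mask coefficients.

\emph{Privacy.} We verify the other two conditions in \eqref{ranks}. Call the reduced messages and the plain messages $u_{n,T}$ \emph{open}. There is one open message for each $T$, and all of them lie in $W_n$. We assign distinct packets outside $W_n$ to the remaining messages, as follows.
\begin{itemize}
\item A plain message $u_{n',T}$, $n'\ne n$, is assigned the packet $u_{n',T}$.
\item A plain message $v_{d_{i'},T}+Y_{T,i'}$ with $i'\notin G$ is assigned $v_{d_{i'},T}$.
\item The plain messages $v_{n,T}+Y_{T,i}$, $T\in\mathcal B_G$, are assigned a set of packets on which the independent vectors $Y_{T,i}$ have an invertible coefficient matrix. These packets have the form $w_{n',T',i}$, where $n'\neq n$ is a requested file and $T'\cap G=\{i\}$.
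\item The masked messages addressed to a single user $k$ are assigned packets of unrequested files with cache set $\{k\}$. For $j=1$, there are at most $2(K-1)$ such messages and at least $2(N-K)$ such packets. For $j=2$, there are at most $\binom K2$ such messages and at least $(N-K)(3N-K)$ such packets.
\item Let $j=2$, and let $c$ be the number of plain messages in Step 1 for a pair $T$. The number of masked messages addressed to $T$ is at most $3N-2-c$, and it is $3N-3-c$ if $T\subseteq G$. Outside $W_n$ there are $3N-3$ packets with cache set $T$. At most $c+K-1$ of them are already assigned, and at most $c$ if $T\subseteq G$. We use the free ones first. At most $K$ messages are left over, and none if $T\subseteq G$. If some are left over, write $T=\{k,k'\}$ with $k\notin G$ and assign them packets $y_{d_k,k',r}$. For each $k'$, this needs at most $K(K-1)\le3N-K$ packets in total.
\end{itemize}

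Consider the square matrix of the coefficients of the non-open messages on the assigned packets. Each masked message has its own indeterminate in its diagonal entry. In the determinant, the coefficient of the product of these indeterminates is the minor belonging to the plain messages. This minor is nonzero: each assigned $u$- or $v$-packet occurs in only one plain message, and the block of $w$-packets is invertible. Hence the determinant is a nonzero polynomial.

We have obtained finitely many nonzero polynomials. Over a large enough field $\FF$, choose the mask coefficients so that none of them vanishes. Then every user decodes. The open messages are independent, because they are part of an invertible system, and the other messages are independent modulo $W_n$. Thus $\dim X_{\bd}=m_X$ and $\dim(X_{\bd}\cap W_n)=\binom Kj$.

Finally, let $k\in G$. In each of the five cases above, a message is addressed to $k$ if and only if its assigned packet is cached by $k$. Since the messages addressed to $k$ lie in $Z_k+W_n$, the square matrix is block triangular. It follows that the messages not addressed to $k$ are independent modulo $Z_k+W_n$. Those addressed to $k$ are independent modulo $Z_k$. Hence $Z_k\cap X_{\bd}=\{0\}$, and Lemma \ref{lem:scramble} completes the proof of Theorem \ref{thm:ach}.

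\section{Proof of Theorem \ref{thm:con}}\label{sec:con}
The claimed inequalities are preserved under limits, so it suffices to consider one linear scheme with parameters $(M,R)$. From now on, entropies and dimensions are measured in files.

Privacy enters only through the following fact from \cite[Lemma 1]{LLK}, which extends \cite[Lemma 4]{GRK}: the distribution of $(X_{\bd},Z_k,W_{d_k})$ depends on $\bd$ only through $d_k$. Comparing $\bd$ with the demand $(n,\dots,n)$ shows that $\ell_n=I(X_{\bd};W_n)$ is the same for all $\bd$ in which file $n$ is requested. If $d_k=n$, then
\begin{subequations}\label{leak}
\begin{align}
H(X_{\bd}\mid W_n,P)&\le H(X_{\bd}\mid W_n)\le R-\ell_n,\label{leak1}\\
H(Z_k\mid X_{\bd},W_n,P)&\le H(Z_k\mid X_{\bd})-H(W_n\mid X_{\bd})\le M-1+\ell_n,\label{leak2}
\end{align}
\end{subequations}
where \eqref{leak2} uses \eqref{correct}. Let $\ell=\frac1N\sum_n\ell_n\ge0$.

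Now fix a value $p$ of $P$ and discard the constant terms of the caches and signals. Let $\FF$ be a finite extension of $\FF_2$ with at least $K$ elements, and regard $Z_k$ and $X_{\bd}$ as linear maps on the space $V=\FF^{NF}$ of libraries. Extending the field changes no rank. We write $H_p$ and $I_p$ for entropy and mutual information given $P=p$, and $v_n$ for the $n$-th file of $v\in V$. With $A_k=\ker Z_k$, correctness gives
\begin{equation}\label{kernel}
v\in A_k\ \text{ and }\ X_{\bd}v=0\quad\Longrightarrow\quad v_{d_k}=0 .
\end{equation}

Give the users distinct points $\alpha_1,\dots,\alpha_K\in\FF$. For subspaces $Y_k$ of a vector space $E$ and a set $G$ of users, define
\[
\mathcal P_a(Y_G)=\{f\in E[x]:\ \deg f<a,\ f(\alpha_k)\in Y_k\text{ for all }k\in G\},\qquad \pi_a(Y_G)=\dim\mathcal P_a(Y_G).
\]
In particular, $\pi_0=0$. The kernel of evaluation at $\alpha_k$ on $\mathcal P_a(Y_G)$ is $(x-\alpha_k)\mathcal P_{a-1}(Y_{G\setminus\{k\}})$, so
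\begin{equation}\label{eval}
\dim\{f(\alpha_k):f\in\mathcal P_a(Y_G)\}=\pi_a(Y_G)-\pi_{a-1}(Y_{G\setminus\{k\}}),\qquad k\in G.
\end{equation}
The first lemma compares these dimensions for different sets of users. Its proof is a count of leading coefficients of the kind familiar from minimal polynomial bases \cite{Forney}.

\begin{Lem}\label{lem:poly}
If $|G|=g$ and $1\le a\le g$, then
\[
\sum_{k\in G}\pi_{a-1}(Y_{G\setminus\{k\}})\le(a-1)\,\pi_a(Y_G)+(g-a)\,\pi_{a-1}(Y_G).
\]
\end{Lem}
\begin{IEEEproof}
Let $\mathcal C$ be a complement of $\mathcal P_{a-1}(Y_G)$ in $\mathcal P_a(Y_G)$. Every nonzero element of $\mathcal C$ has degree $a-1$, so the sum $\mathcal P_a(Y_G)+x\mathcal C+\dots+x^{g-a}\mathcal C$ is direct. Its elements have degree less than $g$ and are therefore determined by their values at the points $\alpha_k$, $k\in G$. The value at $\alpha_k$ lies in the space on the left of \eqref{eval}. Hence
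\[
\pi_a(Y_G)+(g-a)\big(\pi_a(Y_G)-\pi_{a-1}(Y_G)\big)\le\sum_{k\in G}\big(\pi_a(Y_G)-\pi_{a-1}(Y_{G\setminus\{k\}})\big),
\]
which is the claim.
\end{IEEEproof}

In the rest of this section and in Appendices \ref{app:few} and \ref{app:main}, $\E$ denotes the average over $P$ and over independent uniformly random relabelings of the users and of the files. A user keeps its evaluation point when it is relabeled. Define
\begin{equation}\label{defs}
\eta_{a,g}=\frac1N\E\,\pi_a(A_{[1:g]}),\qquad b_{a,g}=\eta_{a,g}-\eta_{a-1,g-1},\qquad B_{a,g}=\sum_{k=g+1}^Kb_{a,k}.
\end{equation}
For an uncoded placement, $\eta_{a,g}$ is the mean of $(a-u)_+$, where $u$ is the number of users in $[1:g]$ that cache a random bit. In general, each $A_k$ has codimension at most $M$, so $\eta_{a,g}\ge a-gM/N$. Averaging Lemma \ref{lem:poly} gives
\begin{equation}\label{avg}
g\,\eta_{a-1,g-1}\le(a-1)\,\eta_{a,g}+(g-a)\,\eta_{a-1,g},\qquad 1\le a\le g\le K .
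\end{equation}
We also set
\[
q=\frac1N\E\dim A_1\ge1-\frac MN,\qquad \delta=\E H_p(W_1\mid Z_1)-q\ge0,\qquad \epsilon=\frac{4K^2}{N}\,\delta .
\]
The quantity $\delta$ measures how much the caches code across files.

Let $\bW$ be a uniformly random polynomial of degree less than $a$ with coefficients in $V$. Let $\bW_n$ be its $n$-th file, and let $C_G=(Z_k\bW(\alpha_k))_{k\in G}$. Then $H_p(\bW\mid C_G)=\pi_a(A_G)$, and by \eqref{eval},
\begin{equation}\label{bentropy}
b_{a,|G|}=\frac1N\E H_p(\bW(\alpha_k)\mid C_G),\qquad k\in G .
\end{equation}
Any $a$ evaluations of $\bW$ are independent and uniform, so $b_{a,g}=q$ for $1\le g\le a$. The next lemma bounds the effect of revealing $K-1$ files.

\begin{Lem}\label{lem:few}
Let $N\ge2K$. For $a\ge1$ and $k\in G\subseteq[1:K]$,
\[
\E H_p\big(\bW_k(\alpha_k)\mid C_G,\bW_{[1:K]\setminus\{k\}}\big)\ge b_{a,|G|}-\epsilon .
\]
\end{Lem}
\begin{IEEEproof}
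See Appendix \ref{app:few}.
\end{IEEEproof}

The last lemma gives the two families of inequalities that we combine. The first comes from distinct demands, and the second from demands in which $g$ users request the same file.

\begin{Lem}\label{lem:main}
Let $N\ge5K^3$ and $\kappa_a=\frac{K-a+2}{a-1}$. For $a\in[2:K]$ and $0\le\theta\le\frac1{10}$,
\begin{equation}\label{distinct}
a\Big(R+\frac MN-1\Big)\ge B_{a,a}+\Big(1-\frac\theta K\Big)\kappa_a\,\eta_{a-1,K}+\theta(a-1)\ell+\frac\delta5 .
\end{equation}
For $1\le a<g\le K$,
\begin{equation}\label{shared}
aR+g(M-1)-a(N-1)\ge B_{a,g}-(N-1)\eta_{a,g}-(g-a)\ell-\frac{4\delta}5 .
\end{equation}
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

We now prove the three parts of the theorem in turn.

\emph{Part (a).} For $a=K$, the claim is $R+M/N\ge1$, which follows from \eqref{distinct}. Let $a<K$. Starting from $\lambda_{a+1}=\mu_{a+1}=1$, define for $g\in[a+1:K]$
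\[
\omega_g=\frac{1}{N-1}\Big(\lambda_g-\frac{a-1}{g}\mu_g\Big),\qquad
\lambda_{g+1}=\lambda_g+\omega_g,\qquad
\mu_{g+1}=\lambda_{g+1}+\frac{g-a}{g}\mu_g .
\]
Induction on $g$ gives $0\le\mu_g\le\frac{g}{a+1}\lambda_g$ and $0\le\omega_g\le\frac{\lambda_g}{N-1}$. Hence $\lambda_{K+1}\le(1-\frac1N)^{-K}\le\frac N{N-K}$, and
\begin{equation}\label{Omega}
\Omega:=\sum_{g=a+1}^K\omega_g=\lambda_{K+1}-1\le\frac K{N-K}\le\frac1{10K}.
\end{equation}
Multiply \eqref{avg} by $\mu_g/g$ and sum over $g\in[a+1:K]$. By the recursion for $\mu_g$,
\[
\sum_{g=a+1}^K\lambda_g\,\eta_{a-1,g-1}\le\sum_{g=a+1}^K\frac{a-1}{g}\mu_g\,\eta_{a,g}+\frac{K-a}{K}\mu_K\,\eta_{a-1,K}.
\]
Therefore
\begin{equation}\label{cancel}
B_{a,a}+\sum_{g=a+1}^K\omega_gB_{a,g}=\sum_{g=a+1}^K\lambda_g\,b_{a,g}
\ge(N-1)\sum_{g=a+1}^K\omega_g\,\eta_{a,g}-\frac{K-a}{K}\mu_K\,\eta_{a-1,K}.
\end{equation}

Take \eqref{distinct} with $\theta=\frac1{10}$, add $\omega_g$ times \eqref{shared} for each $g\in[a+1:K]$, and apply \eqref{cancel}. The terms $\eta_{a,g}$ cancel. The right-hand side that remains is a combination of the nonnegative quantities $\ell$, $\delta$ and $\eta_{a-1,K}$. By \eqref{Omega}, the coefficient of $\ell$ is at least $\frac1{10}-K\Omega\ge0$, and the coefficient of $\delta$ is $\frac15(1-4\Omega)\ge0$. The coefficient of $\eta_{a-1,K}$ is at least
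\[
\Big(1-\frac1{10K}\Big)\frac{K-a+2}{a-1}-(1+\Omega)\frac{K-a}{a+1}
\ge\frac{K-a}{a+1}\Big[\Big(1-\frac1{10K}\Big)\Big(1+\frac2K\Big)-1-\Omega\Big]\ge0 .
\]
We conclude that
\begin{equation}\label{line}
a\Big(R+\frac MN-1\Big)+\sum_{g=a+1}^K\omega_g\big(aR+g(M-1)-a(N-1)\big)\ge0 .
\end{equation}
The coefficient of $R$ is positive, and Appendix \ref{app:tight} shows that $\mathsf P_{a-1}$ and $\mathsf P_a$ satisfy \eqref{line} with equality. This proves (a).

\emph{Part (b).} Write $\zeta=\eta_{1,K}$. Summing \eqref{avg} with $a=2$ over $g\in[3:K]$ gives
\[
3\sum_{g=3}^K\eta_{1,g-1}\le\sum_{g=3}^K\eta_{2,g}+(K-2)\zeta .
\]
Together with $\eta_{2,g}\ge2-gM/N$, this yields $B_{2,2}\ge\frac23\sum_{g=3}^K(2-\frac{gM}N)-\frac{K-2}3\zeta$. Since $\kappa_2=K$, inequality \eqref{distinct} with $a=2$ implies
\begin{equation}\label{b1}
2R+\frac{K(K+1)}{3N}M-\frac{2(2K-1)}3\ge\frac{2(K+1)}3\zeta+\theta(\ell-\zeta)+\frac\delta5 .
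\end{equation}
Inequality \eqref{shared} with $a=1$ and $g=K$ reads
\begin{equation}\label{b2}
R+KM-(N+K-1)\ge-(N+K-2)\zeta-(K-1)(\ell-\zeta)-\frac{4\delta}5 .
\end{equation}
Let $\omega=\frac{2(K+1)}{3(N+K-2)}$ and $\theta=(K-1)\omega\le\frac1{10}$, and add $\omega$ times \eqref{b2} to \eqref{b1}. The right-hand side becomes $\frac15(1-4\omega)\delta\ge0$. Multiplying by $3N(N+K-2)$ gives \eqref{conb}.

\emph{Part (c).} Let $K=3$. By \eqref{avg}, $B_{2,2}=\eta_{2,3}-\eta_{1,2}\ge2\eta_{1,2}-\zeta$. Also $B_{1,2}=\zeta$. Thus \eqref{distinct} with $a=2$ and \eqref{shared} with $(a,g)=(1,2)$ give
\begin{align}
2\Big(R+\frac MN-1\Big)&\ge2\eta_{1,2}+2\zeta+\theta(\ell-\zeta)+\frac\delta5,\label{c1}\\
R+2M-(N+1)&\ge-(N-1)\eta_{1,2}-(\ell-\zeta)-\frac{4\delta}5.\label{c2}
\end{align}
Take $\theta=\frac2{N-1}+\frac4{N+1}\le\frac1{10}$. Add $\frac2{N-1}$ times \eqref{c2} and $\frac2{N+1}$ times \eqref{b2} to \eqref{c1}. Only a nonnegative multiple of $\delta$ remains on the right. Multiplying by $N(N^2-1)/2$ gives \eqref{conc}. This completes the proof of Theorem \ref{thm:con}.

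\section{Conclusions}
For $K\ge3$ users and $N\ge5K^3$ files, we have found the optimal rate of linear demand private coded caching at all cache sizes outside an interval of length less than $\frac15$, and at all cache sizes when $K=3$. The exact rate on that interval remains open for $K\ge4$. We also do not know whether nonlinear schemes can do better between $M=\frac{2N}{3K}$ and $M=M_{K-2}$. Outside this range they cannot, by Remark \ref{rem:free} and \cite{XCCX}.

\appendices
\section{Proof of Lemma \ref{lem:scramble}}\label{app:privacy}
Let each packet be a row of $L$ symbols of $\FF$. The server draws independent, uniformly random invertible matrices: $\Theta_n$ of order $F_0$ for each file, $\Gamma_k$ of order $m_Z$ for each user, and $\Gamma$ of order $m_X$. It applies the given scheme to the files $\Theta_nW_n$. Let $z_k$ and $x_{\bd}$ be the resulting values of fixed bases of $Z_k$ and $X_{\bd}$. User $k$ stores $\Gamma_kz_k$, and the server broadcasts $\Gamma x_{\bd}$.

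Let $n=d_k$. By the first two conditions in \eqref{ranks}, there are unique matrices $E$ and $E'$ such that $\Theta_nW_n=Ez_k+E'x_{\bd}$ identically. User $k$ can therefore decode from the pair
\[
J_k=\big(\Theta_n^{-1}E\,\Gamma_k^{-1},\ \Theta_n^{-1}E'\,\Gamma^{-1}\big).
\]
The server broadcasts $J_k$ under an independent one-time pad stored in cache $k$. The sizes of the pads and ciphertexts do not depend on $L$, so they are negligible as $L\to\infty$. The scheme is linear and correct.

By uniqueness, a row vector annihilates $E$ exactly when the corresponding combination of the packets of file $n$ lies in $X_{\bd}$. The same holds for $E'$ and $Z_k$. Hence
\[
\operatorname{rank}E=F_0-m_0,\qquad \operatorname{rank}E'=F_0-\dim(Z_k\cap W_n),\qquad \operatorname{rank}\,[E\ E']=F_0 .
\]
All pairs of matrices with these three ranks are equivalent under a common invertible row operation and separate invertible column operations. So $J_k$ is uniform on the set of such pairs, and this set depends on $\bd$ only through $d_k$.

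For every demand and every value of the server's randomness, $(\Gamma_kz_k,\Gamma x_{\bd})$ is uniformly distributed, because $Z_k\cap X_{\bd}=\{0\}$. It is thus independent of all the pads and ciphertexts. The pad of user $k$ and the ciphertexts of the other users are jointly uniform and independent of $J_k$. Hence the distribution of everything that user $k$ observes depends on $\bd$ only through $d_k$, which proves \eqref{private}.

\section{Proof of Lemma \ref{lem:few}}\label{app:few}
Let $Z_{i,n}$ be the space of linear combinations in cache $i$ that involve only file $n$, and let $e_i$ be the codimension of $\bigoplus_nZ_{i,n}$ in that cache. Then $e_i=H_p(Z_i)-\sum_nI_p(W_n;Z_i)$, so $\E e_i=N\delta$.

For each $n$, the tuple $C^{(n)}=(Z_{i,n}\bW_n(\alpha_i))_{i\in G}$ is a function of $C_G$ and also a function of $\bW_n$. Moreover, $H_p(C_G)\le\sum_nH_p(C^{(n)})+\sum_{i\in G}e_i$. Since the $\bW_n$ are independent,
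\begin{equation}\label{total}
\sum_nH_p(\bW_n\mid C_G)-H_p(\bW\mid C_G)=H_p(C_G)-\sum_nI_p(\bW_n;C_G)\le\sum_{i\in G}e_i .
\end{equation}

Let $\Delta_n=\E H_p(\bW_n\mid C_G,\bW_{[1:n-1]})$. Because the files are randomly labeled, $\Delta_n$ is nonincreasing in $n$. By \eqref{total}, $\sum_{n=1}^N(\Delta_1-\Delta_n)\le KN\delta$. Put $S=[1:K]\setminus\{k\}$ and $m=\lfloor N/2\rfloor$, and let $S'$ be a set of $m$ files disjoint from $S$. Then
\[
\E I_p(\bW_S;\bW_{S'}\mid C_G)=\sum_{i=1}^{K-1}(\Delta_i-\Delta_{m+i})\le\sum_{i=1}^{K-1}(\Delta_1-\Delta_{m+i})\le\frac{K-1}{N-m}\,KN\delta .
\]
The last step holds because these are the $K-1$ smallest of the $N-m$ nonnegative numbers $\Delta_1-\Delta_n$, $n>m$. It follows that
\begin{align*}
m\,\E H_p(\bW_k(\alpha_k)\mid C_G,\bW_S)
&\overset{(a)}{\ge}\E H_p(\bW_{S'}(\alpha_k)\mid C_G,\bW_S)\\
&\ge\E H_p(\bW_{S'}(\alpha_k)\mid C_G)-\E I_p(\bW_S;\bW_{S'}\mid C_G)\\
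&\overset{(b)}{\ge}m\,b_{a,|G|}-\frac{K(K-1)N\delta}{N-m},
\end{align*}
where $(a)$ uses subadditivity and the random labeling of the files, and $(b)$ uses Han's inequality \cite{Han} and \eqref{bentropy}. Finally, $m(N-m)\ge(N^2-1)/4$ and $\frac{4K(K-1)N}{N^2-1}\le\frac{4K^2}N$. Dividing by $m$ proves the lemma.

\section{Proof of Lemma \ref{lem:main}}\label{app:main}
\subsection{Preparation}
Fix $g\in[0:K]$. After the random relabeling, consider the demand with $d_k=1$ for $k\le g$ and $d_k=k$ for $k>g$, and write $X=X_{\bd}$. Let $V'=V$ if $g=0$, and $V'=\{v\in V:v_1=0\}$ if $g\ge1$. Inside the space $Q=XV'$, define the interference spaces
\[
U_k=X\{v\in A_k\cap V':v_{d_k}=0\},\qquad k\in[1:K].
\]

Let $k>g$, let $G$ be a set of users with $k\notin G$, and let $i\ge1$. Suppose that $\mathcal F$ is a space of polynomials $f\in V'[x]$ with $Xf\in\mathcal P_i(U_G)$ and $f(\alpha_k)\in A_k$. If such an $f$ also satisfies $Xf(\alpha_k)\in U_k$, then $f_k(\alpha_k)=0$ by \eqref{kernel}. Hence
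\begin{equation}\label{step}
\pi_i(U_G)-\pi_i(U_{G\cup\{k\}})\ge\dim\{f_k(\alpha_k):f\in\mathcal F\}.
\end{equation}
We may take for $\mathcal F$ the polynomials in $\mathcal P_i(A_{G\cup\{k\}})$ that vanish on the files in $[1:K]\setminus\{k\}$. The right-hand side is then the conditional entropy in Lemma \ref{lem:few}, so
\begin{equation}\label{step2}
\E\big[\pi_i(U_G)-\pi_i(U_{G\cup\{k\}})\big]\ge b_{i,|G|+1}-\epsilon .
\end{equation}

Let $s_i=\E\,\pi_i(U_{[1:K]})\ge0$. Adding the users $g+1,\dots,K$ one at a time, as in the acyclic bounds of \cite{WTP,YMA}, we obtain
\begin{equation}\label{chain}
\E\,\pi_a(U_{[1:g]})\ge B_{a,g}-K\epsilon+s_a .
\end{equation}

We also need a lower bound on $s_a$ for $a\ge2$. For $1\le i<a$, Lemma \ref{lem:poly} with degree bound $i+1$ and \eqref{step2} give
\[
i\,s_{i+1}-(i+1)s_i\ge\sum_{k=1}^K\E\big[\pi_i(U_{[1:K]\setminus\{k\}})-\pi_i(U_{[1:K]})\big]\ge(K-g)(b_{i,K}-\epsilon),
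\]
where the terms with $k\le g$ were bounded below by zero. By \eqref{avg}, $Kb_{i,K}\ge(K-i+1)\eta_{i,K}-(K-i)\eta_{i-1,K}$. Divide by $i(i+1)$, sum over $i\in[1:a-1]$, and use $s_1\ge0$. This gives
\[
\frac{s_a}a\ge\frac{K-g}K\sum_{i=1}^{a-1}\frac{(K-i+1)\eta_{i,K}-(K-i)\eta_{i-1,K}}{i(i+1)}-\frac{a-1}aK\epsilon .
\]
In the sum, $\eta_{0,K}=0$ and the coefficient of $\eta_{a-1,K}$ is $\kappa_a/a$. For $1\le i\le a-2$, the coefficient of $\eta_{i,K}$ is $\frac{K-i+1}{i(i+1)}-\frac{K-i-1}{(i+1)(i+2)}\ge0$. Hence
\begin{equation}\label{sa}
s_a\ge\frac{K-g}K\,\kappa_a\,\eta_{a-1,K}-(a-1)K\epsilon .
\end{equation}
Note also that $N\ge5K^3$ implies $K\epsilon\le\frac45\delta$.

\subsection{Proof of \eqref{distinct}}
First take $g=0$. The left-hand side of \eqref{chain} is $a\,\E\dim Q\le aR$. The first $a$ steps of the chain can be improved. For $k\le a$, use \eqref{step} with $i=a$, $G=[1:k-1]$ and $\mathcal F=\prod_{k'<k}(x-\alpha_{k'})\,A_k$. This step then contributes at least $\E H_p(W_k\mid Z_k)=q+\delta$. With \eqref{sa}, we get
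\begin{equation}\label{g0}
aR\ge aq+B_{a,a}+\kappa_a\,\eta_{a-1,K}+a\delta-aK\epsilon .
\end{equation}

Next take $g=1$. Here $\pi_a(U_{\{1\}})=(a-1)\dim Q+\dim U_1$. By \eqref{leak1}, $\E\dim Q\le R-\ell$. By correctness, $\dim U_1=H_p(X\mid Z_1)-H_p(W_1\mid Z_1)$, so $\E\dim U_1\le R-q$. Since $B_{a,1}=(a-1)q+B_{a,a}$, inequalities \eqref{chain} and \eqref{sa} give
\begin{equation}\label{g1}
aR\ge aq+B_{a,a}+\Big(1-\frac1K\Big)\kappa_a\,\eta_{a-1,K}+(a-1)\ell-aK\epsilon .
\end{equation}

Add $1-\theta$ times \eqref{g0} to $\theta$ times \eqref{g1}. Since $q\ge1-M/N$ and $a\big((1-\theta)\delta-K\epsilon\big)\ge\frac a{10}\delta\ge\frac15\delta$, this proves \eqref{distinct}.

\subsection{Proof of \eqref{shared}}
Let $g>a$ and $G=[1:g]$. Put $V''=V'\cap\ker X$, so that $\dim V''=N-1-\dim Q$. The polynomials $f\in V'[x]$ of degree less than $a$ with $Xf\in\mathcal P_a(U_G)$ form a space of dimension $a\dim V''+\pi_a(U_G)$.

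For $k\in G$ we have $U_k=X(A_k\cap V')$, so every such $f$ satisfies $f(\alpha_k)\in(A_k\cap V')+V''$. Requiring in addition that $f(\alpha_k)\in A_k$ therefore lowers the dimension by at most
\[
\dim V''-\dim(V''\cap A_k)=H_p(Z_k\mid X,W_1).
\]
The polynomials that meet all $g$ requirements lie in $\mathcal P_a(A_G)$ and vanish on file $1$. Thus
\[
H_p(\bW\mid C_G,\bW_1)\ge a(N-1-\dim Q)+\pi_a(U_G)-\sum_{k\in G}H_p(Z_k\mid X,W_1).
\]
By subadditivity, $\E H_p(\bW_1\mid C_G)\ge\eta_{a,g}$, so the left-hand side has mean at most $(N-1)\eta_{a,g}$. Applying \eqref{leak} and \eqref{chain} on the right gives
\[
(N-1)\eta_{a,g}\ge a(N-1-R+\ell)+B_{a,g}-K\epsilon-g(M-1+\ell),
\]
which implies \eqref{shared}.

\section{Equality in \eqref{line}}\label{app:tight}
Let $t\in\{a-1,a\}$, let $T$ be the random set in \eqref{Pt}, and let $\beta=\Pr(|T|=t)$. Put $\eta^*_{i,g}=\E\,(i-|T\cap[1:g]|)_+$, and define $b^*_{a,g}$ and $B^*_{a,g}$ from these numbers as in \eqref{defs}. Then
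\[
b^*_{a,g}=\Pr\big(g\notin T,\ |T\cap[1:g-1]|<a\big),\qquad
\eta^*_{a,g-1}-\eta^*_{a,g}=\Pr\big(g\in T,\ |T\cap[1:g-1]|<a\big).
\]
Write $u=|T\cap[1:g]|$. By the symmetry of $T$,
\[
g\,b^*_{a,g}=\E\big[(g-u)\mathbf 1\{u<a\}\big]=(g-a+1)\eta^*_{a,g}-(g-a)\eta^*_{a-1,g}.
\]
So the starred numbers satisfy \eqref{avg}, and hence \eqref{cancel}, with equality. Moreover, $\eta^*_{a-1,K}=0$ and $\eta^*_{a,K}=(a-t)\beta$.

Let $\mathcal E$ be an event that is determined by $T\setminus\{g\}$ and occurs whenever $|T\setminus\{g\}|=t-1$. Adding $g$ to a set of size at least $t$ divides its probability by $N-1$. Therefore
\[
(N-1)\Pr(g\in T,\mathcal E)-\Pr(g\notin T,\mathcal E)=(N-1)\Pr(g\in T,|T|=t)=\frac{(N-1)t\beta}K .
\]
Apply this to the sure event and to the event $|T\cap[1:g-1]|<a$. We obtain
\[
M_t-1=\frac{(N-1)t\beta}K=(N-1)(\eta^*_{a,g-1}-\eta^*_{a,g})-b^*_{a,g}.
\]
It follows that the number
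\[
\Phi_g=aR_t+g(M_t-1)-a(N-1)-B^*_{a,g}+(N-1)\eta^*_{a,g}
\]
does not depend on $g$. At $g=K$, it equals $(N-1)\big(a(1-\beta)+t\beta-a+(a-t)\beta\big)=0$.

Since $\eta^*_{a,a}=a-aM_t/N$, the equation $\Phi_a=0$ says that $a(R_t+M_t/N-1)=B^*_{a,a}$. Using also $\Phi_g=0$ for $g>a$, the left-hand side of \eqref{line} at $\mathsf P_t$ equals
\[
B^*_{a,a}+\sum_{g=a+1}^K\omega_g\big(B^*_{a,g}-(N-1)\eta^*_{a,g}\big).
\]
This is zero by the equality in \eqref{cancel}.

\section{Proof of Corollaries \ref{cor:exact} and \ref{cor:price}}\label{app:cor}
\subsection{Proof of Corollary \ref{cor:exact}}
We first locate $M_1$. For $t=1$ in \eqref{Pt}, the ratio $\Pr(|T|=2)/\Pr(|T|=1)$ is $\frac{K-1}{2(N-1)}$. Hence $\E|T|\ge1+\frac{K-1}{2N+K-3}$, and so $M_1>M_0>N/K$. In the other direction, the AM--GM inequality and Bernoulli's inequality give
\[
\frac1{M_1}=1-\Big(1-\frac1N\Big)^K=\frac1N\sum_{i=0}^{K-1}\Big(1-\frac1N\Big)^i\ge\frac KN\Big(1-\frac1N\Big)^{\frac{K-1}2}\ge\frac KN\Big(1-\frac{K-1}{2N}\Big).
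\]
Thus $M_1\le\frac NK\big(1+\frac{K-1}{2N-K+1}\big)<\frac NK+1$. Since $N\ge45K$,
\[
M_1-M_0<\frac N{2N-K}-\frac N{3N+K}\le\frac{45}{89}-\frac{45}{136}<\frac15 .
\]

The interpolation is linearly achievable by Theorem \ref{thm:ach}, the XCCX scheme and memory sharing. For the converse, the segment $\mathsf Q_0\mathsf Q_1$ meets \eqref{yma}. Substitution shows that $\mathsf Q_1$ and $\mathsf Q_2$ satisfy \eqref{conb} with equality. The segments $\mathsf P_{a-1}\mathsf P_a$ are optimal by Theorem \ref{thm:con}(a). For $K=3$, both
\[
\mathsf Q_2=\Big(\frac{N(N+1)}{3N+1},1\Big)\qquad\text{and}\qquad
\mathsf P_1=\Big(\frac{N^3}{3N^2-3N+1},\frac{(N-1)(3N-2)}{3N^2-3N+1}\Big)
\]
satisfy \eqref{conc} with equality, which settles the remaining segment.

\subsection{Proof of Corollary \ref{cor:price}}
Use $\tau=KM/N$ as the horizontal coordinate, and let $L_a$ be the line that agrees with $\rho$ on $[a-1,a]$.

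The pairs $\mathsf Q_0$ and $\mathsf Q_1$ lie on $L_1$, at $\tau=0$ and $\tau=\frac23$. The pair $\mathsf Q_2$ is at $\tau=1+\frac{K-1}{3N+K-2}$ and lies above $L_1$ by $\frac{K^2-1}{2(3N+K-2)}$. Interpolating proves the case $\tau\le1$.

For $\mathsf P_t$, let $\beta_u=\Pr(|T|=u)$. For $u\ge t$ we have $(N-1)\beta_{u+1}=\rho(u)\beta_u$. Hence $R_t=\E\rho(|T|)$, while the horizontal coordinate of $\mathsf P_t$ is $\E|T|\in[t,t+O(1/N)]$. So $\mathsf P_t$ lies above $L_a$ by $\sum_u\beta_u\big(\rho(u)-L_a(u)\big)$. For $t=a-1$, this height is $O(N^{-2})$. For $t=a<K$, it is
\[
\frac{\rho(a)}N\big(\rho(a+1)-2\rho(a)+\rho(a-1)\big)+O(N^{-2})=\frac{2(K+1)(K-a)}{a(a+1)^2(a+2)N}+O(N^{-2}),
\]
and for $t=a=K$ it is zero. A fixed $\tau\in(a-1,a]$ with $a\ge2$ falls on the segment $\mathsf P_{a-1}\mathsf P_a$ for all large $N$. Interpolating proves the case $\tau>1$.

\begin{thebibliography}{99}
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
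\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{YMA2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019, arXiv:1702.04563.
\bibitem{Tian} C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' arXiv:1611.00024.
\bibitem{FT} J.~Friedman and A.~Tootooni, ``Coordination and discoordination in linear algebra, linear information theory, and coded caching,'' arXiv:2204.11802.
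\bibitem{WanCaire} K.~Wan and G.~Caire, ``On coded caching with private demands,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, 2021.
\bibitem{GRK} C.~Gurjarpadhye, J.~Ravi, S.~Kamath, B.~K. Dey, and N.~Karamchandani, ``Fundamental limits of demand-private coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~6, 2022.
\bibitem{YanTuninetti} Q.~Yan and D.~Tuninetti, ``Fundamental limits of caching for demand privacy against colluding users,'' arXiv:2008.03642.
\bibitem{Gholami} A.~Gholami, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Coded caching with private demands and caches,'' arXiv:2201.11539.
\bibitem{LLK} Q.~Lu, N.~Liu, and W.~Kang, ``Demand private coded caching: the two-file case,'' arXiv:2404.06884.
\bibitem{NR} K.~K.~K. Namboodiri and B.~S. Rajan, ``Optimal demand private coded caching for users with small buffers,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{LLKL} Q.~Lu, N.~Liu, W.~Kang, and C.~Li, ``Demand private coded caching: Small cache size,'' arXiv:2504.18242.
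\bibitem{XCCX} Y.~Xu, D.~Cao, X.~Chen, and Y.~Xu, ``Demand-private coded caching in the large-cache regime,'' arXiv:2612.34606.
\bibitem{Forney} G.~D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, no.~3, pp.~493--520, 1975.
\bibitem{Han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, no.~2, pp.~133--156, 1978.
\end{thebibliography}
\end{document}
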